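# The χ² root as an exact posterior mean: admissible regularization parameters for least squares problems with noise of known norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The χ² principle selects the Tikhonov parameter $t$ at which the minimum $J(t)$ of the cost functional equals the number $m$ of data. It is derived from a goodness-of-fit test, and we ask whether the resulting solution is optimal for anything. We assume an $m\times n$ matrix of full column rank, an isotropic Gaussian solution of unknown variance $\sigma^2$, and noise uniform on a sphere of known radius, as in the benchmarks of Mead and Renaut. In this model the χ² solution is exactly the posterior mean for the prior $d\sigma/\sigma$, and the posterior covariance is explicit. When $m>n\ge3$ and the singular values are not all equal, we determine all parameter choice rules that are admissible for mean square error. They are the roots of $J(t)+a/t=m$, $a\ge0$. The discrepancy principle, L-curve, generalized cross validation and unbiased predictive risk estimation are not among them. Finally, for every matrix and every $\sigma$ in the model, the root mean square error of each linear functional of the χ² solution is at most five times that of the Tikhonov solution using the true $\sigma$. This factor tends to one as the effective dimension grows.

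*Tikhonov regularization, χ² principle, regularization parameter, admissibility*

AMS classification scheme numbers: 65F22, 62C15, 62F15

## 1. Introduction

We consider the system $\mathbf b=A\mathbf x+\mathbf e$, where $A\in\mathbb R^{m\times n}$ has full column rank but may be arbitrarily ill-conditioned. Data weights are absorbed into $A$ and $\mathbf b$, and the reference solution is translated to the origin. The Tikhonov solution and the minimum cost are

$$\mathbf x(t)=\operatorname*{argmin}_{\mathbf x}\{\|A\mathbf x-\mathbf b\|^2+t^{-1}\|\mathbf x\|^2\},\qquad J(t)=\|A\mathbf x(t)-\mathbf b\|^2+t^{-1}\|\mathbf x(t)\|^2,\tag{1}$$

extended by continuity to $t\in[0,\infty]$. If $\mathbf x\sim N(0,\sigma^2I_n)$ and $\mathbf e\sim N(0,I_m)$ are independent, then $J(\sigma^2)$ has the $\chi^2_m$ distribution. Mead and Renaut [13], following Mead [12], therefore estimate $\sigma^2$ by applying Newton's method to

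$$J(t)=m.\tag{2}$$

This derivation concerns the value of the cost and says nothing about the error of the solution. Does the root of (2) minimize any error?

The setting in which it does is suggested by the experiments in Section 5.1 of [13]. There each Gaussian noise vector is divided by its own norm and rescaled to a prescribed level. After white noise weighting this gives $\|\mathbf e\|^2=m$, apart from sampling error in the estimated weight. We adopt this as our model.

**Model (M).** *The solution is $\mathbf x\sim N(0,\sigma^2I_n)$ with $\sigma>0$ unknown. The noise $\mathbf e$ is independent of $\mathbf x$ and uniform on the sphere $\|\mathbf e\|^2=m$.*

Here the noise still has covariance $I_m$. For $a\ge0$, let $t_a$ be the positive root of

$$J(t)+a/t=m,\tag{3}$$

and put $\hat{\mathbf x}_a=\mathbf x(t_a)$. Almost surely the root exists and is unique, except when $a=0$ and $\|\mathbf b\|^2\le m$. In that case we set $t_0=0$. Thus $\hat{\mathbf x}_0$ is the **χ² solution**.

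The paper is arranged as follows. Section 2 reviews earlier work and reduces the model. In Section 3 we prove that each $\hat{\mathbf x}_a$ is an exact posterior mean, so that one root-finding problem performs the whole integration over $\sigma$. In Section 4 we show that, for $m>n\ge3$ and singular values not all equal, these are the only admissible parameter choice rules. Section 5 gives an error bound for $\hat{\mathbf x}_0$ whose constant is independent of $A$ and $\sigma$, and explains why the noise norm is needed. Conclusions are in Section 6, and two technical estimates are in the Appendix.

## 2. Theoretical Background

Equation (2) has appeared in several fields. With a deterministic noise level on the right it is a case of the damped Morozov principle [8]. In small area estimation it is the moment equation of Fay and Herriot [5]. Extensions of [13] to large problems [14] and to $\ell_1$ regularization [17] continue to rest on the distribution of $J$.

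In a hierarchical model with Gaussian noise, the posterior mean is an average of $\mathbf x(t)$ over $t$. Substituting a single $t$ is normally regarded as an approximation [10]. For $A=I$, the χ² solution is the positive-part Stein estimator $(1-m/\|\mathbf b\|^2)_+\mathbf b$. Under Gaussian noise, estimators of this type arise as posterior modes [18]. They cannot be posterior means, and so are inadmissible in the usual sense [3]. We shall see that under (M) the χ² solution is a posterior mean for every $A$.

Oracle inequalities for unbiased predictive risk estimation (UPRE) were obtained by Kneip [7] in the data norm, with an additive remainder. Li and Werner [9] treat the solution norm under source and spectral conditions. Those results concern fixed $\mathbf x$ and Gaussian noise, so they neither contain nor follow from ours. Under (M), our bound has no remainder and no spectral condition, and it holds in all quadratic norms at once.

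### *2.1. Reduction by the singular value decomposition*

Let $\gamma_1,\dots,\gamma_n$ be the singular values of $A$, and use the right singular vectors as coordinates. Put

$$d_i=\gamma_i^{-2},\qquad S=\operatorname{diag}(d_i),\qquad \mathbf y=A^\dagger\mathbf b,\qquad c=m-\|\mathbf b-A\mathbf y\|^2,\qquad Q(\mathbf x)=\sum_i\frac{(x_i-y_i)^2}{d_i}.$$

Then $\|A\mathbf x-\mathbf b\|^2=m-c+Q(\mathbf x)$, and

$$x_i(t)=\frac{t\,y_i}{t+d_i},\qquad J(t)=m-c+\sum_i\frac{y_i^2}{t+d_i}.\tag{4}$$

We also write

$$C(t)=(A^TA+t^{-1}I)^{-1}=\operatorname{diag}\Big(\frac{td_i}{t+d_i}\Big).$$

Under (M), $c>0$ almost surely, and the true solution lies on the ellipsoid $Q=c$. For $\boldsymbol\omega$ uniform on the unit sphere of $\mathbb R^n$, define

$$\mathbf u=\sqrt c\,S^{1/2}\boldsymbol\omega,\qquad \langle h\rangle=E_{\boldsymbol\omega}\,h(\mathbf y-\mathbf u).$$

**Lemma 2.1** *Let the noise be as in (M), and give $\mathbf x$ a possibly improper prior density $w$. Whenever $0<\langle w\rangle<\infty$, the posterior expectation of $h(\mathbf x)$ is $\langle hw\rangle/\langle w\rangle$. Under (M), the laws $P_\sigma$ of $\mathbf b$ have the same null sets. If $m>n$, then $(\mathbf y,c)$ has a positive density on $\mathbb R^n\times(0,m)$.*

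**Proof.** The vector $\mathbf b-A\mathbf y$ is the component of $\mathbf e$ orthogonal to the range of $A$, and is independent of $\mathbf x$. Given this vector, the remaining component is uniform on a sphere of radius $\sqrt c$. Hence $\mathbf y=\mathbf x+\mathbf u$.

The joint measure $w(\mathbf x)\,d\mathbf x\,d\boldsymbol\omega$ equals $w(\mathbf y-\mathbf u)\,d\mathbf y\,d\boldsymbol\omega$, which gives the posterior. For Gaussian $w$, the conditional density $\langle w\rangle$ of $\mathbf y$ is everywhere positive. Finally, $c/m$ has a beta distribution when $m>n$. ■

## 3. The χ² Solution as a Posterior Mean

Give $\sigma$ the prior

$$G_a(d\sigma)=e^{-a/(2\sigma^2)}\,\frac{d\sigma}{\sigma}.$$

Up to a constant, the induced prior density of $\mathbf x$ is $w_a(\mathbf x)=(a+\|\mathbf x\|^2)^{-n/2}$. Define

$$\Delta(t)=\prod_i(t+d_i)^{1/2},\qquad L_i(t)=\frac{\Delta(t)}2\int_t^\infty\frac{ds}{(s+d_i)\Delta(s)}.$$

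Since $\Delta'/\Delta=\frac12\sum_i(t+d_i)^{-1}$, we have $\sum_iL_i(t)=1$.

**Theorem 3.1** *Assume (M), with $m\ge n\ge1$ and prior $G_a$, $a\ge0$. Suppose $c>0$, and if $a=0$ suppose also $\|\mathbf b\|^2\ne m$. Then the posterior is proper, and*

$$E[\mathbf x\mid\mathbf b]=\hat{\mathbf x}_a,\qquad \operatorname{Cov}[\mathbf x\mid\mathbf b]=\kappa\operatorname{diag}\big(d_iL_i(t_a)\big),\qquad \kappa=m-\|A\hat{\mathbf x}_a-\mathbf b\|^2>0.\tag{5}$$

**Proof.** First let $a>0$. Fix $\mathbf y$ and regard $c$ as a variable in $(0,\infty)$. The function

$$K(t)=\frac at+\sum_i\frac{y_i^2}{t+d_i}$$

is a decreasing diffeomorphism of $(0,\infty)$ onto itself, and (3) reads $K(t)=c$. For every $\beta>0$,

$$w_a(\mathbf x)=\frac1{\Gamma(n/2)}\int_0^\infty(\beta/t)^{n/2}e^{-\beta(a+\|\mathbf x\|^2)/t}\,\frac{dt}t .\tag{6}$$

Completing the square gives

$$Q(\mathbf x)+\frac{a+\|\mathbf x\|^2}t=K(t)+(\mathbf x-\mathbf x(t))^TC(t)^{-1}(\mathbf x-\mathbf x(t)).\tag{7}$$

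Let $h$ be a polynomial of degree at most two. We evaluate $\int hw_ae^{-\beta Q}\,d\mathbf x$ in two ways: by the polar coordinates $\mathbf x=\mathbf y-\sqrt c\,S^{1/2}\boldsymbol\omega$, and by (6) and (7). The common factor $\pi^{n/2}(\det S)^{1/2}/\Gamma(n/2)$ cancels, leaving

$$\int_0^\infty e^{-\beta c}c^{n/2-1}\langle hw_a\rangle\,dc=\int_0^\infty e^{-\beta K(t)}\,E\,h(\mathbf X_t)\,\frac{dt}{t\Delta(t)},\qquad \mathbf X_t\sim N\Big(\mathbf x(t),\frac{C(t)}{2\beta}\Big).\tag{8}$$

The integrals converge absolutely because $w_a$ is bounded.

On the right of (8), substitute $c=K(t)$. For the covariance term use $\beta^{-1}e^{-\beta K(s)}=\int_{K(s)}^\infty e^{-\beta c}dc$. Both sides are now Laplace transforms of continuous functions of $c$, so these functions agree. With $t=K^{-1}(c)$ and $Z=1/(t\Delta(t)|K'(t)|)$, we obtain

$$\begin{aligned}c^{n/2-1}\langle w_a\rangle&=Z,\\ c^{n/2-1}\langle \mathbf xw_a\rangle&=Z\,\mathbf x(t),\\ c^{n/2-1}\langle \mathbf x\mathbf x^Tw_a\rangle&=Z\,\mathbf x(t)\mathbf x(t)^T+\frac12\int_t^\infty\frac{C(s)\,ds}{s\Delta(s)}.\end{aligned}$$

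At the root,

$$t|K'(t)|=\frac{a+\|\mathbf x(t)\|^2}{t}=\kappa .$$

Lemma 2.1 now gives (5).

For $a=0$, the condition $\|\mathbf b\|^2\ne m$ says that the origin is not on the ellipsoid. Hence $w_a\to w_0$ uniformly there as $a\downarrow0$. Also $t_a\to t_0$ by monotonicity, including when $t_0=0$. The expressions in (5) are continuous on $[0,\infty)$, so they pass to the limit. Finally, $\kappa=\|\hat{\mathbf x}_0\|^2/t_0>0$ if $t_0>0$, and $\kappa=m-\|\mathbf b\|^2>0$ otherwise. ■

The theorem covers the case in which (2) has no root: the posterior mean is then exactly the reference solution. It also shows that the posterior predictive error $E[\|A(\mathbf x-\hat{\mathbf x}_0)\|^2\mid\mathbf b]$ equals $\kappa$. When a root exists, $\kappa=-t_0J'(t_0)$, which Newton's method has already computed.

For $a=0$, the direction of the mean can also be read from classical potential theory. The vector $\langle\mathbf x\|\mathbf x\|^{-n}\rangle$ is the gravitational attraction at the origin of a thin homoeoidal shell. By the theorems of Newton, Laplace and Ivory [6], this attraction vanishes inside the shell, and outside it is normal to the confocal ellipsoids $\sum_i(x_i-y_i)^2/(d_i+t)=c$. Equation (2) selects the confocal ellipsoid through the origin.

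### *3.1. Extension to generalized Tikhonov regularization*

**Corollary 3.1** *Let the noise be as in (M), and replace $\|\mathbf x\|$ in (1) by $\|D\mathbf x\|$, where $D\in\mathbb R^{p\times n}$. Suppose $c>0$ and $\min_{D\mathbf x=0}\|A\mathbf x-\mathbf b\|^2>m$. Then the posterior mean for the prior density $\|D\mathbf x\|^{-n}$ is the generalized Tikhonov solution whose minimum cost equals $m$.*

**Proof.** For invertible $D$, apply Theorem 3.1 to $AD^{-1}$ and $D\mathbf x$. In general, use $D_\epsilon=(D^TD+\epsilon I)^{1/2}$ and let $\epsilon\downarrow0$. The ellipsoid avoids the null space of $D$, so the prior densities converge uniformly on it. The costs and minimizers converge locally uniformly in $t>0$. The limiting cost decreases strictly through $m$, so the roots converge too. ■

The target here is $m$, rather than the $m-n+p$ used in [13] for $D$ of rank $p$. The latter corresponds to normalizing only the part of the noise orthogonal to $A\mathcal N(D)$, and applying Theorem 3.1 to the standard-form problem for $D\mathbf x$.

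## 4. Other Parameter Estimation Techniques: The Admissible Rules

For an estimator $\boldsymbol\delta(\mathbf b)$, let

$$R(\boldsymbol\delta,\sigma)=E_\sigma\|\boldsymbol\delta-\mathbf x\|^2 ,$$

where the expectation is over both $\mathbf x$ and $\mathbf e$ in (M). This is the ensemble risk, in the terminology of [11]. We call $\boldsymbol\delta$ **admissible** if no estimator, Tikhonov or otherwise, has risk no larger for every $\sigma>0$ and smaller for some $\sigma$. A **parameter choice rule** is an estimator $\mathbf x(t(\mathbf b))$, where $t(\mathbf b)\in[0,\infty]$ is measurable.

**Theorem 4.1** *Assume (M) and $n\ge3$.*

*(i) Each $\hat{\mathbf x}_a$, $0\le a<\infty$, is admissible.*

*(ii) If $m>n$ and the singular values are not all equal, every admissible parameter choice rule equals some $\hat{\mathbf x}_a$, $0\le a<\infty$, almost surely.*

Part (i) uses the method of Blyth [2], in a form close to that of Eaton [4]. Steps 1 and 4 of part (ii) adapt arguments of Stein [15, 16].

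**Proof of (i).** Let $\mathbb M$ denote integration over $(\sigma,\mathbf x,\mathbf e)$ with $\sigma$ distributed as $G_a$. By Theorem 3.1, conditioning $\mathbb M$ on $\mathbf b$ gives a probability measure under which $\mathbf x$ has mean $\hat{\mathbf x}_a$. Both $\mathbf x$ and $\hat{\mathbf x}_a$ lie in $\{Q\le c\}$, so

$$\|\mathbf x-\hat{\mathbf x}_a\|\le\rho:=2\sqrt{m\max_id_i}.$$

Suppose $R(\boldsymbol\delta,\sigma)\le R(\hat{\mathbf x}_a,\sigma)$ for all $\sigma$, and set $\mathbf v=\boldsymbol\delta-\hat{\mathbf x}_a$. Then $E_\sigma\|\mathbf v\|^2\le4\rho^2$, and

$$E_\sigma\|\mathbf v\|^2\le2E_\sigma\mathbf v^T(\mathbf x-\hat{\mathbf x}_a).$$

Put $h_k(z)=(1-|z|/k)_+$, $H=h_k(\log\sigma)$ and $\bar H=\mathbb M[H\mid\mathbf b]$. Define

$$I_k=\mathbb M[H^2\|\mathbf v\|^2]<\infty,\qquad V_k=\mathbb M[(H-\bar H)^2].$$

Since $\bar H$ and $\mathbf v$ depend only on $\mathbf b$, we have $\mathbb M[\bar H^2\mathbf v^T(\mathbf x-\hat{\mathbf x}_a)]=0$. Jensen's inequality gives $\mathbb M[(H+\bar H)^2\|\mathbf v\|^2]\le4I_k$. By Cauchy–Schwarz,

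$$I_k\le2\,\mathbb M[(H^2-\bar H^2)\,\mathbf v^T(\mathbf x-\hat{\mathbf x}_a)]\le4\rho\sqrt{I_kV_k}.$$

Thus $I_k\le16\rho^2V_k$.

Lemma A.1 provides a statistic $U(\mathbf b)$ with $E_\sigma(U-\log\sigma)^2\le C_0$ for all $\sigma$. A conditional mean minimizes squared error, so

$$V_k\le\int_{\mathbb R}E_{\sigma=e^z}\big(h_k(z)-h_k(U)\big)^2dz\le4k\,\frac{C_0}{k^2}+\int_{|z|>2k}\frac{4C_0}{z^2}\,dz=\frac{8C_0}k .$$

On $|z|\le2k$ we used the Lipschitz constant of $h_k$. Elsewhere the difference vanishes unless $|U-z|>|z|/2$, and Chebyshev's inequality applies.

Hence $I_k\to0$. Since $H\uparrow1$, we get $\mathbb M\|\mathbf v\|^2=0$. By Lemma 2.1, $\mathbf v=0$ almost surely under every $P_\sigma$. ■

**Proof of (ii).** Let $\boldsymbol\delta$ be an admissible parameter choice rule.

*Step 1: approximation by Bayes rules.* Let $\mathcal C$ be the set of estimators with values in $\{Q\le c\}$ almost surely. Projection onto this convex set strictly reduces the loss of any point outside it, so $\boldsymbol\delta\in\mathcal C$.

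The set $\mathcal C$ is closed, bounded and convex in $L^2(P_1)$, hence weakly compact. Each function

$$\Phi_\sigma(\boldsymbol\delta')=R(\boldsymbol\delta',\sigma)-R(\boldsymbol\delta,\sigma)$$

is convex on $\mathcal C$. It is also norm continuous, because the loss is bounded and $P_\sigma\ll P_1$. It is therefore weakly lower semicontinuous.

Fix $\epsilon>0$. By admissibility, the set $\{\Phi_1\le-\epsilon\}$ and the sets $\{\Phi_\sigma\le\eta\}$, for $\sigma,\eta>0$, have empty intersection. By compactness there are $\sigma_1,\dots,\sigma_l$ and $\eta>0$ such that $\Phi_1+\epsilon$ and the $\Phi_{\sigma_j}-\eta$ are never all nonpositive. Separation of convex sets in $\mathbb R^{l+1}$ gives $\lambda_j\ge0$, not all zero, with

$$\lambda_0(\Phi_1+\epsilon)+\sum_{j\ge1}\lambda_j(\Phi_{\sigma_j}-\eta)\ge0\quad\text{on }\mathcal C.$$

Evaluation at $\boldsymbol\delta$ shows that $\lambda_0>0$, and we take $\lambda_0=1$. Let $G$ be the sum of a unit mass at $1$ and masses $\lambda_j$ at $\sigma_j$. Evaluation at its posterior mean $\boldsymbol\delta_G\in\mathcal C$ gives

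$$E_1\|\boldsymbol\delta-\boldsymbol\delta_G\|^2\le\int E_\sigma\|\boldsymbol\delta-\boldsymbol\delta_G\|^2\,dG=-\int\Phi_\sigma(\boldsymbol\delta_G)\,dG\le\epsilon .$$

Consequently $\boldsymbol\delta$ is an almost sure limit of posterior means for prior densities $f_k(\|\mathbf x\|^2)$. Each $f_k(s)$ is a finite positive combination of functions $e^{-\beta s}$ with $\beta>0$. Normalize so that $f_k(1)=1$.

*Step 2: passage to the limit.* The functions $\psi_k=-f_k'/f_k$ are positive, and they are nonincreasing because $f_k$ is log-convex. We claim that $\sup_k\psi_k(s_0)<\infty$ for each $s_0>0$.

Suppose instead that $\psi_k(s_0)\to\infty$ along a subsequence. Consider data with $Q(0)<c$ and $4c\max_id_i<s_0$. These have positive probability because $m>n$. Their ellipsoids enclose the origin and lie in $\{\|\mathbf x\|^2<s_0\}$. For $s<s'\le s_0$,

$$f_k(s')/f_k(s)\le e^{-\psi_k(s_0)(s'-s)}.$$

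The posteriors therefore concentrate at the points of $\{Q=c\}$ nearest the origin. For each $c$ and almost every $\mathbf y$ there is only one such point, since the distance to a compact set is differentiable almost everywhere. Hence $Q(\boldsymbol\delta)=c$ for almost all these data. But (4) gives $Q(\mathbf x(t))\le Q(0)<c$ for all $t\in[0,\infty]$. This contradiction proves the claim.

It follows that $\log f_k$ is locally uniformly bounded on $(0,\infty)$. Also $|f_k(s)|\le f_k(\operatorname{Re}s)$ in the right half-plane. By Montel's theorem, a subsequence converges locally uniformly to an analytic function $f$ which is positive on $(0,\infty)$. The origin is almost surely not on the ellipsoid, so

$$\boldsymbol\delta=\bar{\mathbf x}(\mathbf y,c):=\frac{\langle\mathbf xf(\|\mathbf x\|^2)\rangle}{\langle f(\|\mathbf x\|^2)\rangle}\quad\text{almost surely.}$$

*Step 3: identification of the prior.* Choose $i,j$ with $d_i\ne d_j$. For $y_iy_j\ne0$, write $y_i-\bar x_i=d_iy_i\mu_i$, and likewise for $j$. If $\bar{\mathbf x}=\mathbf x(t)$, then $\mu_i=1/(t+d_i)$, whence

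$$\mu_j-\mu_i=(d_i-d_j)\mu_i\mu_j .\tag{9}$$

By Lemma 2.1 and continuity, (9) holds whenever $y_iy_j\neq0$ and $0<c<\min\{m,Q(0)\}$.

Fix such a $\mathbf y$, put $s=\|\mathbf y\|^2$, and let $c\downarrow0$. The odd terms of degree at most four in the expansion of $f(\|\mathbf y-\mathbf u\|^2)$ in $\mathbf u$ are

$$-2f'(s)\,\mathbf y^T\mathbf u-2f''(s)(\mathbf y^T\mathbf u)\|\mathbf u\|^2-\tfrac43f'''(s)(\mathbf y^T\mathbf u)^3 .$$

The moments of the sphere give

$$\begin{aligned}E[u_i\,\mathbf y^T\mathbf u]&=\frac cn\,d_iy_i,\\ E[u_i(\mathbf y^T\mathbf u)\|\mathbf u\|^2]&=\frac{c^2}{n(n+2)}\,d_iy_i(\operatorname{tr}S+2d_i),\\ E[u_i(\mathbf y^T\mathbf u)^3]&=\frac{3c^2}{n(n+2)}\,d_iy_i\;\mathbf y^TS\mathbf y .\end{aligned}$$

Since $y_i-\bar x_i=E[u_if(\|\mathbf y-\mathbf u\|^2)]/Ef(\|\mathbf y-\mathbf u\|^2)$, we find

$$\mu_i=\alpha(c)-\frac{4c^2f''(s)}{n(n+2)f(s)}\,d_i+O(c^3),\qquad \alpha(c)=-\frac{2cf'(s)}{nf(s)}+O(c^2),$$

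where $\alpha(c)$ does not depend on $i$. Comparing coefficients of $c^2$ in (9) yields

$$ff''=\Big(1+\frac2n\Big)(f')^2,\qquad\text{that is,}\qquad (f^{-2/n})''=0 .$$

This holds for all $s>0$, so $f^{-2/n}$ is affine and positive on $(0,\infty)$. One possibility is $f(s)\propto(a+s)^{-n/2}$ with $a\ge0$, and then $\boldsymbol\delta=\hat{\mathbf x}_a$ by Theorem 3.1. The other is that $f$ is constant, and then $\boldsymbol\delta=\mathbf y$.

*Step 4: the least squares solution $\mathbf y$ is inadmissible.* Its error $\mathbf u$ is bounded and independent of $\mathbf x$, with mean zero and covariance $S$. For a large constant $M$, set

$$\mathbf v(\mathbf y)=\frac{S^{-1}\mathbf y}{M+\|S^{-1}\mathbf y\|^2},\qquad B=M+\|S^{-1}\mathbf x\|^2 .$$

Uniformly in $\mathbf x$, we have $\|\mathbf v(\mathbf x+\mathbf u)\|^2\le2/B$, and the second derivatives of $\mathbf v$ between $\mathbf x$ and $\mathbf x+\mathbf u$ are $O(B^{-3/2})$. Taylor's theorem gives

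$$E[\mathbf u^T\mathbf v(\mathbf x+\mathbf u)\mid\mathbf x]=\frac nB-\frac{2\|S^{-1}\mathbf x\|^2}{B^2}+O(B^{-3/2}).$$

Replacing $\mathbf y$ by $\mathbf y-\mathbf v(\mathbf y)/2$ therefore changes the conditional risk by at most $[\frac12-(n-2)+O(M^{-1/2})]/B$. For large $M$ this is negative for every $\mathbf x$. ■

**Corollary 4.1** *Under the hypotheses of Theorem 4.1(ii), the discrepancy principle, UPRE, generalized cross validation (GCV) and the L-curve are inadmissible.*

**Proof.** When $\|\mathbf b\|^2>m$, the discrepancy principle makes the squared residual equal to $m$. For $\hat{\mathbf x}_a$ it equals $m-\kappa<m$.

The UPRE parameter depends only on $\mathbf y$, whereas $t_a$, where positive, is strictly decreasing in $c$.

The GCV parameter and the corner of the log-log L-curve are unchanged when $\mathbf b$ is multiplied by a positive scalar. In contrast, $t_a$, where positive, increases strictly with that scalar.

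Thus none of these rules equals any $\hat{\mathbf x}_a$ almost surely. ■

## 5. The Error of the χ² Solution

If $\sigma$ were known, the best linear estimator would be $\mathbf x(\sigma^2)$, with error covariance $C(\sigma^2)$. Put $g_j=\sigma^2\gamma_j^2$, and define the effective dimension

$$N=\sum_j\frac{g_j}{1+g_j}.$$

We first bound the fluctuations of the χ² curve. Let $e_j$ be the components of $\mathbf e$ along the left singular vectors, and put $s_j=\gamma_jy_j=\gamma_jx_j+e_j$. For $q>0$, (4) gives

$$F_q:=J(q\sigma^2)-\|\mathbf e\|^2=\sum_{j=1}^n\Big(\frac{s_j^2}{1+qg_j}-e_j^2\Big).$$

Write

$$p=\frac{1+q}2,\qquad \Lambda_j=\frac{1+p^2g_j}{1+qg_j},\qquad \xi(q)=\frac{(q-1)^2}{4\max\{1,q\}} .$$

Since $p^2-q=(q-1)^2/4$, Bernoulli's inequality gives

$$\Lambda_j\ge1+\frac{\xi g_j}{1+g_j}\ge(1+\xi)^{g_j/(1+g_j)} .\tag{10}$$

**Lemma 5.1** *Under (M), for every $q>0$ and every $i$,*

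$$E\,e^{(q-1)F_q/4}\le\prod_j\Lambda_j^{-1/2},\qquad E\big[s_i^2e^{(q-1)F_q/4}\big]\le\frac{2(1+pg_i)}{\Lambda_i}\prod_j\Lambda_j^{-1/2}.$$

**Proof.** Suppose first that $\mathbf e\sim N(0,I_m)$, so that the coordinates are independent. Weighting by $\exp(-(p-1)e_j^2/2)$ multiplies the total mass by $p^{-1/2}$, and changes the variance of $s_j$ to $g_j+1/p$. Moreover,

$$1-\frac{(p-1)(g_j+1/p)}{1+qg_j}=\frac{\Lambda_j}p .$$

After a further weighting by $\exp\big((p-1)s_j^2/(2(1+qg_j))\big)$, the mass is therefore $\Lambda_j^{-1/2}$. Under the weighted law, $s_j$ is centred Gaussian with variance $v_j=(1+pg_j)/\Lambda_j$.

This proves the first bound for Gaussian noise. For the second, use

$$s_i^2\le3v_i\exp\Big(\frac{s_i^2}{3v_i}-1\Big).$$

Under the normalized weighted law, the right side has mean $3\sqrt3\,v_i\exp(-1)<2v_i$.

Both bounds were thus obtained from expectations of $\exp\Psi(\mathbf x,\mathbf e)$, with $\Psi$ a quadratic form. Integrating out $\mathbf x$ leaves a positive constant times $\exp(\mathbf e^TT\mathbf e)$ for some symmetric $T$. A standard Gaussian vector has the law of $\sqrt W\,\mathbf e$, where $\mathbf e$ is as in (M) and $W\sim\chi^2_m/m$ is independent of it. By Jensen's inequality in $W$, the expectation under (M) is no larger than the Gaussian one. ■

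**Theorem 5.1** *Assume (M). For all $m\ge n\ge1$, every $A$ of full column rank and every $\sigma>0$,*

$$E\big[(\hat{\mathbf x}_0-\mathbf x)(\hat{\mathbf x}_0-\mathbf x)^T\big]\preceq\Big(1+\min\Big\{4,\frac{14}{\sqrt N}\Big\}\Big)^2\,C(\sigma^2).\tag{11}$$

**Proof.** Changing the signs of $x_i$ and $e_i$ preserves the model and $t_0$, and reverses only the $i$th error. Both sides of (11) are therefore diagonal.

Fix $i$, and write $g=g_i$ and $\hat q=t_0/\sigma^2$. By (4),

$$\frac{(x_i(t_0)-x_i(\sigma^2))^2}{C_{ii}(\sigma^2)}=s_i^2\,\frac{1+g}g\Big(\frac1{1+g}-\frac1{1+\hat qg}\Big)^2=s_i^2\int_1^{\hat q}\frac{2g(q-1)}{(1+qg)^3}\,dq .$$

Denote the expectation of this quantity by $\eta_i^2$. Because $J$ is decreasing, $(q-1)F_q\ge0$ for every $q$ strictly between $1$ and $\hat q$. This includes the case $\hat q=0$. The indicator of that interval is thus at most $e^{(q-1)F_q/4}$. Tonelli's theorem and Lemma 5.1 give

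$$\eta_i^2\le4\int_0^\infty|q-1|\,k(q)\prod_{j\ne i}\Lambda_j^{-1/2}\,dq,\qquad k(q)=\frac{g(1+pg)}{[(1+qg)(1+p^2g)]^{3/2}} .\tag{12}$$

By (10), the product is at most $1$, and also at most $(1+\xi)^{-(N-1)/2}$. Lemma A.2 now yields $\eta_i^2\le16$ in all cases, and $\eta_i^2\le136/(N-3)$ when $N>3$. Using the first bound for $N\le12$ and the second for $N\ge12$ gives $\eta_i^2\le196/N$.

Finally, $E(x_i(\sigma^2)-x_i)^2=C_{ii}(\sigma^2)$, so (11) follows from the triangle inequality in $L^2$. ■

**Corollary 5.1** *Under the hypotheses of Theorem 4.1(ii), the χ² principle is, up to null sets, the only admissible parameter choice rule for which $R(\boldsymbol\delta,\sigma)/\operatorname{tr}C(\sigma^2)$ is bounded in $\sigma$.*

**Proof.** By Theorems 4.1 and 5.1, it remains to exclude $a>0$. Write $\mathbf x=\sigma\mathbf z$ and let $\sigma\downarrow0$. Then $\mathbf b\to\mathbf e$, and the error tends to $\hat{\mathbf x}_a(\mathbf e)$, which is almost surely nonzero. By Fatou's lemma the risk stays away from zero, while $\operatorname{tr}C(\sigma^2)\to0$. ■

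### *5.1. The role of the noise norm*

Suppose now that $\mathbf e\sim N(0,I_m)$. If $\|\mathbf e\|^2$ is supplied and replaces $m$ in (2), the proof of Theorem 5.1 applies unchanged.

If it is not supplied, no estimator satisfies (11) for all $\sigma$, whatever the constant. Such a bound would force $E_\sigma\|\boldsymbol\delta\|^2\to0$ as $\sigma\downarrow0$. Fatou's lemma, applied to the densities of $\mathbf b$, would then give $\boldsymbol\delta=0$ almost everywhere. But that estimator has risk $n\sigma^2$, while $\operatorname{tr}C(\sigma^2)\le\operatorname{tr}S$.

An approximate norm suffices for a statement in probability, under either noise law. Apply Markov's inequality and Lemma 5.1 with $q=2$ and $q=1/2$. Outside an event of probability at most

$$2e^{\tau/4}(17/16)^{-N/2},$$

every $t$ with $|J(t)-\|\mathbf e\|^2|\le\tau$ lies in $[\sigma^2/2,2\sigma^2]$. Here $\tau$ may include the stopping tolerance of the Newton iteration. For unnormalized Gaussian noise, the target $m$ misses $\|\mathbf e\|^2$ by about $\sqrt{2m}$, which can greatly exceed $N$. The same fluctuation is known to limit residual-based stopping rules [1].

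## 6. Conclusions

Under model (M), the χ² principle computes an exact posterior mean, and its error is within an absolute constant of that of the best linear estimator with $\sigma$ known. For $m>n\ge3$ and singular values not all equal, it is the only admissible way to choose the Tikhonov parameter with such a guarantee. Benchmarks with normalized noise thus supply information that this rule uses optimally, and comparisons made with them need not carry over to noise of which only the variance is known.

Our risks average over $\mathbf x$, and we make no claim for an individual fixed solution. We have not determined the best constant in (11). The classification in Theorem 4.1(ii) remains open for square systems, where $c$ is fixed and the expansion in Step 3 is unavailable.

## Appendix

**Lemma A.1** *Assume (M) and $n\ge3$. The statistic $U=\log\big|\|A\mathbf y\|-\sqrt c\,\big|$ satisfies $\sup_\sigma E_\sigma(U-\log\sigma)^2<\infty$.*

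**Proof.** Let $\theta=\|A\mathbf x\|$, and let $\zeta$ be the cosine of the angle between $A\mathbf x$ and $A\mathbf u$. It is independent of $(\theta,c)$, and has a bounded density because $n\ge3$. We have

$$\|A\mathbf y\|^2-c=\theta(\theta+2\sqrt c\,\zeta),\qquad \|A\mathbf y\|+\sqrt c\le\theta+2\sqrt c .$$

With $\lambda=\theta/(\theta+2\sqrt c)$, these relations and the triangle inequality give

$$|\lambda+(1-\lambda)\zeta|\le e^U/\theta\le1 .$$

For $\lambda\ge2/3$, the left side is at least $1/3$. For $\lambda<2/3$, its conditional density given $\lambda$ is uniformly bounded. Hence $E_\sigma(U-\log\theta)^2$ is bounded in $\sigma$. Finally, $\log(\theta/\sigma)$ has a finite second moment that does not depend on $\sigma$. ■

**Lemma A.2** *For $k$ as in (12), every $g>0$ and every $\nu>1$,*

$$\int_0^\infty|q-1|\,k\,dq\le4,\qquad\int_0^\infty|q-1|\,k\,(1+\xi)^{-\nu}\,dq\le\frac{17}{\nu-1}.$$

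**Proof.** Put $h=\sqrt{1+g}$. For $q>1$ we have $p\le q$, so $k\le gh^{-1}(1+p^2g)^{-3/2}$. Also $(q-1)\,dq\le4p\,dp$. This range therefore contributes at most $4/h^2$ to the first integral.

For $q<1$ we have $1+pg\le2(1+p^2g)$, so $k\le2g(1+qg)^{-3/2}$. This range contributes at most

$$2\int_0^1\frac{g(1-q)}{(1+qg)^{3/2}}\,dq=4\,\frac{h-1}{h+1}\le4\Big(1-\frac1{h^2}\Big).$$

The first bound follows.

For the second bound, if $q>1$ then $p\le q\le p^2$ gives $k\le g/(1+qg)^2\le1/(4q)$. Thus $(q-1)k\le\xi'(q)$, and this range contributes at most $1/(\nu-1)$.

If $q<1$, then

$$k\le\frac{2g}{(1+qg)\sqrt{1+p^2g}}\le\frac{4\sqrt g}{1+qg}\le\frac2{\sqrt q}.$$

With $z=1-\sqrt q$ we have $z\le1-q\le2z$. This range therefore contributes at most

$$\int_0^\infty8z(1+z^2/4)^{-\nu}\,dz=\frac{16}{\nu-1}.$$

Adding the two contributions completes the proof. ■
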